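# Ellipsoidal transmission rules and the Brownian bound in remote estimation of vector autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes a vector autoregressive process and decides when to send its state to a remote estimator. Chakravorty and Mahajan solved the scalar problem with symmetric unimodal noise. They conjectured that in higher dimensions the sensor should transmit when the error leaves an ellipsoid. We settle this conjecture for nondegenerate Gaussian noise and positive definite quadratic distortion. For every communication cost and discount factor, it holds if and only if the source is memoryless or the model is isotropic.

We then show that ellipsoids become optimal for marginally stable sources as transmissions become rare. For any noise law with finite nonsingular covariance, the least average quadratic distortion at rate $\alpha$ is $(\kappa+o(1))/\alpha$. The constant $\kappa$ is explicit, and an explicit ellipsoid in the undamped modes attains it.

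Finally, $\kappa/\alpha$ is an upper bound at every rate for all finite-variance random walks that are scalar or have elliptically symmetric steps. With shared randomness, such a walk can be tracked with exactly the error distribution of a sampled Brownian motion, using no more transmissions.

## I. Introduction

### A. Motivation and literature overview

Chakravorty and Mahajan [1] studied the *distortion-transmission function*, the least estimation error achievable with a given frequency of transmissions. They computed it for scalar autoregressive sources with symmetric unimodal noise. Their method rests on the optimality of a threshold rule paired with a Kalman-like estimator [2]–[4].

In their conclusion they propose a program for vector sources. They expect the threshold interval to become an ellipsoid, and they ask how to find the best one. They also present their function as a counterpart of the distortion-rate function. This suggests a further question: is there a counterpart of Shannon's theorem that Gaussian sources are the hardest to describe?

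For vector sources, a ball is known to be optimal over a finite horizon when the noise is Gaussian and the model is rotationally symmetric [3]. Beyond that case, the transmission rule is described implicitly by a dynamic program [5], [7], approximated within a constant factor for a fixed estimator [6], or learned numerically [8]. Global optimality of the Kalman-like estimator for Gaussian vector sources is asserted in [7]. Our proofs do not use that assertion.

More is known for Brownian motion in continuous time. In one dimension, threshold sampling at rate $\alpha$ has mean-square error $\sigma^2/(6\alpha)$, a third of that of periodic sampling [9], [10]. For Brownian motion in several dimensions, Henningsson [11] and Thelander Andrén et al. [12] found an optimal ellipsoid in closed form, for an error that is reset to zero. The constant $\kappa$ and the quartic test function used below come from that solution. For other dynamics, [12] computes the free boundary numerically.

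### B. Contributions

We work in discrete time and optimize over both the transmitter and the estimator.

1. For Gaussian noise and quadratic distortion, we determine exactly when the conjecture of [1] holds (Theorem 1). Unless the whitened dynamics are a multiple of an orthogonal matrix, even age-dependent ellipsoids with arbitrary centres and arbitrary estimator offsets are suboptimal.
2. For marginally stable sources, we determine the average-cost fundamental limits to leading order at low rates (Theorem 2). The noise may be asymmetric, multimodal or discrete.
3. We prove that Brownian motion is a worst case, at every rate and for every distortion function, among scalar random walks and elliptically symmetric vector random walks (Theorem 3).

The proof of Theorem 1 continues the optimality condition to complex points of the ellipsoid, in the spirit of [13]. The converse in Theorem 2 combines the rearrangement method of [2]–[4], Krylov's smoothing of Bellman inequalities [14], and Lindeberg's replacement argument. Theorem 3 combines Skorokhod embedding with a maximal coupling.

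### C. Notation

We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. For a signed measure, the superscript $+$ denotes its positive part. The open unit ball is $\mathbb B$, and $\phi$ is the standard Gaussian density. An *ellipsoid* is a set $o+B\mathbb B$ with $B\succ0$. For complex $z$, the expression $z^\top z$ involves no conjugation.

## II. Model and problem formulation

### A. Model

The source takes values in $\mathbb R^n$ and satisfies
$$X_0=0,\qquad X_{t+1}=AX_t+W_t .$$
The $W_t$ are i.i.d. with mean zero and finite covariance $\Sigma\succ0$.

At time $t$ the sensor chooses $U_t\in\{0,1\}$ from the source history. The receiver gets $X_t$ if $U_t=1$ and a blank otherwise. It forms an estimate $\hat X_t\in\mathbb R^n$ from everything it has received. Both parties may use a shared random seed that is independent of the source. A *strategy* specifies both of their rules.

Unless stated otherwise, the distortion is $d(e)=e^\top Qe$ with $Q\succ0$.

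### B. Performance measures

For $\beta\in(0,1)$, let
$$D_\beta=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^td(X_t-\hat X_t),\qquad N_\beta=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^tU_t .$$
For $\beta=1$, let $D_1$ and $N_1$ be the upper limits of the corresponding expected time averages.

### C. Problem formulations

**Problem 1 (Costly communication).** Given $\lambda>0$, find $C^*_\beta(\lambda)=\inf(D_\beta+\lambda N_\beta)$.

**Problem 2 (Constrained communication).** Given $\alpha>0$, find $D^*_\beta(\alpha)=\inf\{D_\beta:N_\beta\le\alpha\}$.

Both infima are over all strategies. The function $D^*_\beta$ is finite, nonincreasing, and zero for $\alpha\ge1$. It is convex because the seed can select between two strategies. Taking a subgradient, we find for each $\alpha$ a multiplier $\lambda\ge0$ such that
$$D^*_\beta(\alpha)+\lambda\alpha\le D_\beta+\lambda N_\beta\quad\text{for every strategy.}\tag{1}$$

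## III. The main results

### A. Renewal strategies and their performance

After a transmission at time $t_0$, the process $X_{t_0+t}-A^tX_{t_0}$ is a fresh copy of the source. A *renewal strategy* consists of offsets $c=(c_t)_{t\ge0}$, with $c_0=0$, and a stopping time $\tau\ge1$. At age $t$ the receiver outputs $A^tX_{t_0}+c_t$. The sensor applies $\tau$ to the fresh copy to choose its next transmission. The first cycle starts at time zero without a transmission. The choice $c=0$ is the Kalman-like estimator.

Define
$$L=\mathbb E\sum_{t<\tau}\beta^td(X_t-c_t),\qquad M=\mathbb E\sum_{t<\tau}\beta^t .$$
We require $M<\infty$. The renewal-reward identities, as in [1, Theorem 2], give $D_\beta=L/M$ and $N_\beta=1/M-(1-\beta)$. Therefore
$$D_\beta+\lambda N_\beta=\frac{L+\lambda}{M}-(1-\beta)\lambda .\tag{2}$$

A renewal strategy is *ellipsoidal* if $\tau=\min\{t\ge1:X_t\notin S_t\}$ for some ellipsoids $S_t$. It is *homogeneous* if, in addition, $c=0$ and all $S_t$ equal one ellipsoid centred at the origin. The conjecture of [1] is that a homogeneous ellipsoidal strategy is optimal.

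### B. When ellipsoids are optimal

**Theorem 1.** *Let $n\ge2$ and let the noise be Gaussian. Fix any $\beta\in(0,1]$ and $\lambda>0$.*

1. *If some ellipsoidal strategy is optimal for Problem 1, then $A\Sigma A^\top=a^2\Sigma$ for some $a\ge0$.*
2. *Some homogeneous ellipsoidal strategy is optimal for Problem 1 if and only if either $A=0$ or the model is isotropic, meaning that*
$$A\Sigma A^\top=a^2\Sigma\quad\text{and}\quad Q=q\Sigma^{-1}\quad\text{for some }a,q>0 .$$

*The necessary conditions in both parts also hold for Problem 2.*

For example, the conjecture fails at every communication cost for $A=\operatorname{diag}(1,\frac12)$ and $\Sigma=Q=I$. It also fails for $A=\Sigma=I$ and $Q=\operatorname{diag}(1,2)$. The proof is in Section V.

### C. The fundamental limits at low rates

Call $A$ *marginally stable* if $\sup_t\|A^t\|<\infty$ and its spectral radius is one. Then $\mathbb R^n=V\oplus V'$, where the invariant subspaces $V$ and $V'$ correspond to the eigenvalues on and inside the unit circle. Let $\ell=\dim V$, and define
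$$\bar\Sigma=\lim_{m\to\infty}\frac1m\sum_{t<m}A^t\Sigma(A^t)^\top,\qquad \bar Q=\lim_{m\to\infty}\frac1m\sum_{t<m}(A^t)^\top QA^t .$$
These limits involve only the $V$-components. They are positive definite there, because $A|_V$ is similar to an orthogonal matrix.

Choose coordinates $y(x)\in\mathbb R^\ell$ for the $V$-component of $x$ in which $\bar\Sigma=I$ and $\bar Q=\operatorname{diag}(q_1,\dots,q_\ell)$. The $q_i$ are the nonzero eigenvalues of $\bar Q\bar\Sigma$. Let $\kappa>0$ be the unique solution of
$$\sum_{i=1}^{\ell}\sqrt{1+4q_i/\kappa}=\ell+4 .\tag{3}$$
Set
$$s=\sqrt\kappa,\qquad p_i=\frac{\sqrt{s^2+4q_i}-s}{4},\qquad R(x)=\sum_ip_i\,y_i(x)^2 .$$
These definitions give
$$\sum_ip_i=s,\qquad q_i=2sp_i+4p_i^2 .\tag{4}$$

**Theorem 2.** *Let $A$ be marginally stable, and let the noise have any law with mean zero and finite covariance $\Sigma\succ0$.*

1. *The fundamental limits satisfy*
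$$\lim_{\alpha\downarrow0}\alpha D^*_1(\alpha)=\kappa,\qquad \lim_{\lambda\to\infty}\frac{C^*_1(\lambda)}{\sqrt\lambda}=2\sqrt\kappa .$$
2. *Use the Kalman-like estimator, and transmit when $R(X_t-A\hat X_{t-1})\ge s/\alpha$. This strategy has $N_1\le\alpha$ for every $\alpha$, and $\alpha D_1\to\kappa$ as $\alpha\downarrow0$.*

The silent set in part 2 is an ellipsoid in the undamped modes and places no restriction on the stable modes. It depends on the noise only through $\Sigma$. The proof is in Section VI.

### D. Brownian motion as a worst case

Now let $A=I$, and let $(B_t)$ be a Brownian motion with covariance $\Sigma$ per unit time. Call the noise *embeddable* if $B_{\tau'}$ has the law of $W_0$ for some stopping time $\tau'$, possibly randomized, with $\mathbb E\tau'=1$. Two classes of laws have this property.

- **All scalar laws.** Skorokhod's theorem [15] states that every centred law of finite variance $\sigma^2$ is the law of standard Brownian motion at a stopping time of mean $\sigma^2$.
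- **Elliptically symmetric laws,** for which $\Sigma^{-1/2}W_0$ is rotationally invariant. Stop $\Sigma^{-1/2}B_t$ when its norm reaches an independent copy of $|\Sigma^{-1/2}W_0|$.

**Theorem 3.** *Let $A=I$ and let the noise be embeddable. Let $\tau$ be any stopping time of $B$ with mean $1/\alpha$, and define*
$$\pi(\cdot)=\alpha\,\mathbb E\int_0^\tau\mathbf 1\{B_t\in\cdot\}\,dt .$$
*There is a strategy for the random walk, using shared randomness, such that at every time $t$,*
$$\mathbb P(U_t=1)\le\alpha\qquad\text{and}\qquad X_t-\hat X_t\ \text{has law }\pi .$$
*Hence $D^*_\beta(\alpha)\le\int d(e)\,\pi(de)$ for every $\beta\in(0,1]$ and every Borel distortion $d\ge0$. For quadratic distortion, $D^*_\beta(\alpha)\le\kappa/\alpha$.*

Here $\pi$ is the long-run error distribution when Brownian motion is sampled by repeated use of $\tau$ and the receiver holds the last sample.

**Corollary 1.** *Let $A=I$.*

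1. *For every scalar noise law of variance $\sigma^2$ and $d(e)=e^2$,*
$$\sup_{\alpha>0}\alpha D^*_1(\alpha)=\frac{\sigma^2}{6}.$$
2. *For Gaussian noise in any dimension and every $\alpha>0$,*
$$\frac\kappa\alpha-\frac12\operatorname{tr}(Q\Sigma)\le D^*_1(\alpha)\le\frac\kappa\alpha .$$

The proofs are in Section VII.

### E. An example: the birth-death chain on $\mathbb Z^n$

The quadratic bound also holds for the vector version of the example in [1].

**Proposition 1.** *Let $A=I$ and let $Q$ be diagonal. Suppose $W_0$ equals each of the coordinate vectors $\pm e_i$ with probability $\sigma_i^2/2>0$, and is zero otherwise. Then $D^*_1(\alpha)\le\kappa/\alpha$ for every $\alpha>0$.*

The proof is in Section VII.

## IV. Salient features and discussion

### A. Comparison with periodic transmission

For a marginally stable source, periodic transmission at rate $\alpha$ has distortion asymptotic to $\sum_iq_i/(2\alpha)$. By (4), the ratio of this distortion to the optimum tends to
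$$1+\frac{2\sum_ip_i^2}{s^2}\in\Big[1+\frac2\ell,\ 3\Big].$$
This is the gain for Brownian motion [9], [12]. Theorem 2 shows that every noise law in our model has the same limiting gain, even when the receiver draws inferences from silence.

### B. Two different ellipsoids

For Gaussian noise and $A\ne0$, the proof of Theorem 1 shows that an exactly optimal ellipsoid must have shape matrix proportional to $A^\top\Sigma^{-1}A$, whatever $Q$ is. The ellipsoid of Theorem 2 does depend on $Q$. Exact optimality is governed by the complex growth of a single Gaussian step, and that constraint disappears in the diffusion limit.

## V. Proof of Theorem 1

### A. Preliminary results

For $\rho\ge0$, let $J_\beta(\rho)=\sup(\rho M-L)$. The supremum is over all offsets and all bounded stopping times $\tau\ge1$.

**Lemma 1.** *For any noise law, if $J_\beta(\rho)\le\lambda<\infty$, then every strategy satisfies*
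$$D_\beta+\lambda N_\beta\ge\rho-(1-\beta)\lambda .$$

*Proof.* Cut $\{0,\dots,T-1\}$ into cycles at the transmission times. Condition on the seed and on the history at the start of a cycle. The estimates during that cycle then follow a fixed sequence, and its length is a bounded stopping time of the fresh copy of the source. Summing over cycles gives
$$\mathbb E\sum_{t<T}\beta^t\big[\rho-d(X_t-\hat X_t)\big]\le\lambda\Big(1+\mathbb E\sum_{t<T}\beta^tU_t\Big).$$
Multiply by $1-\beta$, or by $1/T$ when $\beta=1$, and let $T\to\infty$. ∎

**Lemma 2.** *Let $A=aI$ with $a\ge0$, let $Q$ be diagonal, and let the noise be standard Gaussian. For any $c_0,\dots,c_{T-1}$, define $u^c_T=0$ and*
$$u^c_t(x)=\big[\rho-d(x-c_t)+\beta\,\mathbb E\,u^c_{t+1}(ax+W_0)\big]^+ .\tag{5}$$
*Then $\sup_xu^c_t(x)\le u^0_t(0)$. Moreover, $u^0_t$ is even in each $x_i$ and nonincreasing in $|x_i|$.*

The proof is in Appendix A. By backward induction, $u_0^c(0)$ is the positive part of $\sup_{1\le\tau\le T}(\rho M-L)$.

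For the rest of this section, change coordinates so that $\Sigma=I$.

### B. The optimality condition

Suppose an ellipsoidal strategy is optimal. Then $L<\infty$. Put $\rho=(L+\lambda)/M$. For $t\ge1$, let $\tau_t=\min\{j>t:X_j\notin S_j\}$ and
$$F_t(x)=\mathbb E\Big[\sum_{j=t}^{\tau_t-1}\beta^{j-t}\big(\rho-d(X_j-c_j)\big)\,\Big|\,X_t=x\Big].$$

Let $\nu_t$ be the density of $X_t$ restricted to the event $\{\tau\ge t\}$. It is continuous and strictly positive, so it is bounded below on $S_t$. Since $L$ and $M$ are finite, the sum defining $F_t$ is absolutely integrable over $S_t$. Conditioning on one step gives, for all $x$,
$$F_t(x)=\rho-d(x-c_t)+\beta G_t(Ax),\qquad G_t(z)=\int_{S_{t+1}}\phi(y-z)F_{t+1}(y)\,dy .\tag{6}$$
Thus $F_t$ and $G_t$ extend to entire functions on $\mathbb C^n$. On $\mathbb R^n$, the function $G_t$ is bounded and $F_t$ tends to $-\infty$ at infinity.

Replace the single set $S_t$ by the bounded set $\{F_t>0\}$. This keeps $L$ and $M$ finite, and it increases $\rho M-L$ by
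$$\beta^t\int\big(F_t^+-F_t\mathbf 1_{S_t}\big)\nu_t .$$
By (2), a strictly positive increase would lower the cost. Hence $F_t\ge0$ on $S_t$ and $F_t\le0$ outside it. In particular,
$$F_t=0\quad\text{on }\partial S_t .\tag{7}$$
Since $F_{t+1}$ is analytic and not identically zero, it is positive almost everywhere on $S_{t+1}$. Therefore $G_t>0$ on $\mathbb R^n$.

**Lemma 3.** *Suppose $x(\theta)=o+v\cos\theta+w\sin\theta$ lies on $\partial S_t$ for all real $\theta$. Then, for every real $\theta_0$, the value $G_t(Ax(\theta_0-i\eta))$ does not tend to zero as $\eta\to+\infty$.*

*Proof.* By (6) and (7),
$$\beta G_t(Ax(\theta))=d(x(\theta)-c_t)-\rho$$
for real $\theta$, and hence for complex $\theta$. The right side is a real trigonometric polynomial, and it is nonzero because $G_t>0$. Its top term is $\gamma e^{ij\theta}$ with $\gamma\neq0$ and $j\ge0$. Its modulus at $\theta_0-i\eta$ is therefore asymptotic to $|\gamma|e^{j\eta}$. ∎

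### C. Proof of Part 1

Assume $A\ne0$, since otherwise there is nothing to prove.

*Step 1: each $AS_t$ is a ball.* Write $S_t=o_t+B\mathbb B$. For orthonormal vectors $e,e'$, take $v=Be$ and $w=Be'$ in Lemma 3. The point $z=Ax(\theta_0-i\eta)$ satisfies $|z|=O(e^\eta)$ and
$$z^\top z=\tfrac14e^{2\eta}e^{2i\theta_0}\gamma+O(e^\eta),\qquad \gamma=|Av|^2-|Aw|^2-2i(Av)^\top Aw .$$
Because $S_{t+1}$ is bounded, (6) gives
$$|G_t(z)|\le C\exp\big(-\tfrac12\operatorname{Re}z^\top z+C|z|\big).$$
If $\gamma\ne0$, choose $\theta_0$ so that $e^{2i\theta_0}\gamma>0$. Then $G_t(z)\to0$, contradicting Lemma 3.

Thus $|ABe|=|ABe'|$ for every orthonormal pair, so all singular values of $AB$ are equal. Since $A\ne0$, the matrix $A$ is invertible and $AS_t$ is a ball.

*Step 2: $S_2$ is a ball.* Let $AS_1$ have centre $z_0$ and radius $k$. Suppose $S_2$ is not a ball. Choose orthonormal coordinates such that
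$$S_2=o_2+\operatorname{diag}(r_1,\dots,r_n)\mathbb B,\qquad r_1>r_2,\qquad (o_2-z_0)_2\le0 .$$
The last condition is arranged by reflecting the second axis.

Put $\zeta(\theta)=k(\cos\theta,\sin\theta,0,\dots,0)$. The circle $z_0+\zeta(\theta)$ is the image under $A$ of an ellipse on $\partial S_1$. Since $\zeta^\top\zeta=k^2$ for all complex $\theta$, a change of variables in (6) gives
$$G_1(z_0+\zeta)=e^{(o_2-z_0)^\top\zeta}\int_{\mathbb B}g(w)\,e^{k(r_1w_1\cos\theta+r_2w_2\sin\theta)}\,dw,\tag{8}$$
where $g$ is entire and does not depend on $\theta$.

Take $\theta=\pi/2-i\eta$, so that $\cos\theta=i\sinh\eta$ and $\sin\theta=\cosh\eta$. The prefactor in (8) then has modulus at most one. Since $r_1>r_2$, for large $\eta$ there are real $\xi>0$ and $\chi$ with
$$kr_1\sinh\eta=\xi\cosh\chi,\qquad kr_2\cosh\eta=\xi\sinh\chi .$$
As $\eta\to\infty$, we have $\xi\to\infty$ and $\chi\to\operatorname{artanh}(r_2/r_1)$.

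Let $\mathcal R_\psi$ be the rotation through angle $\psi$ in the first two coordinates. The exponent inside the integral in (8) equals
$$i\xi(w_1\cosh\chi-iw_2\sinh\chi)=i\xi(\mathcal R_{i\chi}w)_1 .$$
For any entire $\Phi$, the integral $\int_{\mathbb B}\Phi(\mathcal R_\psi w)\,dw$ is entire in $\psi$ and constant for real $\psi$. It is therefore constant for complex $\psi$. So the integral in (8) equals
$$\int_{\mathbb B}g(\mathcal R_{-i\chi}w)\,e^{i\xi w_1}\,dw .$$
The first factor converges uniformly on $\mathbb B$. By the Riemann–Lebesgue lemma, the integral tends to zero. This contradicts Lemma 3.

Both $S_2$ and $AS_2$ are therefore balls. Hence $A=aO$ with $O$ orthogonal, which in the original coordinates says $A\Sigma A^\top=a^2\Sigma$. ∎

### D. Proof of necessity in Part 2

Let the optimal strategy be homogeneous, and let $A\ne0$. By the proof of Part 1, $A=aO$ with $a>0$, and the silent set is a ball $k\mathbb B$. Write $Q=qI+H$ with $\operatorname{tr}H=0$. We must show that $H=0$.

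**Lemma 4.** *Let $Y_{j+1}=aY_j+W_j$, with $a>0$ and standard Gaussian noise. There is a summable sequence $b_0>b_1>\dots>0$ such that, for every traceless symmetric $H$ and every unit vector $e$,*
$$\mathbb E\big[Y_j^\top HY_j;\ Y_1,\dots,Y_j\in k\mathbb B\ \big|\ Y_0=ke\big]=b_j\,e^\top He .$$

The proof is in Appendix B.

The functions $F_t$ do not depend on $t$, and the contribution of $\rho-q|X_j|^2$ to them is radial. Apply Lemma 4 to $Y_j=O^{-j}X_j$, and put $H_j=(O^j)^\top HO^j$ and $\delta_j=\beta^jb_j$. By (7), the quadratic form of $\sum_j\delta_jH_j$ is constant on the unit sphere. This matrix is traceless, so
$$\sum_{j\ge0}\delta_jH_j=0 .\tag{9}$$
Conjugate (9) by $O$ and subtract the result from (9). This gives
$$\delta_0H=\sum_{j\ge1}(\delta_{j-1}-\delta_j)H_j .$$
The weights on the right are strictly positive and sum to $\delta_0$. Every $H_j$ has the same Frobenius norm as $H$. Equality in the triangle inequality therefore forces $H_j=H$ for all $j$. Now (9) gives $H=0$. ∎

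If an ellipsoidal strategy is optimal for Problem 2, then by (1) it minimizes $D_\beta+\lambda N_\beta$ for some $\lambda\ge0$. Its distortion is positive, so $\lambda>0$. The necessary conditions thus carry over to Problem 2.

### E. Proof of sufficiency in Part 2

In the isotropic case, passing to $O^{-t}X_t$ reduces the problem to $A=aI$. If $A=0$, we diagonalize $Q$. In both cases Lemma 2 applies.

Let $\rho=\inf(L+\lambda)/M$, taken over bounded stopping times with $c=0$. Lemma 2 gives $J_\beta(\rho)\le\lambda$. By Lemma 1 and (2), it suffices to find a homogeneous ellipsoidal strategy with $(L+\lambda)/M\le\rho$.

As $T\to\infty$, the functions $u^0_0$ increase to a limit $u\le\lambda$ satisfying
$$u=F^+,\qquad F(x)=\rho-d(x)+\beta\,\mathbb E\,u(ax+W_0).$$
For a bounded stopping time and $c=0$, telescoping gives
$$\rho M-L=F(0)-\mathbb E\sum_{1\le t<\tau}\beta^tF^-(X_t)-\mathbb E\,\beta^\tau F^+(X_\tau).\tag{10}$$

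Along a minimizing sequence, $\rho M-L=\lambda-o(1)M$. We claim that $M$ stays bounded. This is clear if $\beta<1$. If $\beta=1$, then $F\le-1$ outside some ball. Each step lands outside that ball with conditional probability at least some $\epsilon_0>0$. So (10) is at most $F(0)+1-\epsilon_0M$, which proves the claim. It now follows from (10) that $F(0)\ge\lambda$.

In the isotropic case $F$ is radial and strictly decreasing. If $A=0$, it is a constant minus $d$. In either case $\{F>0\}$ is a centred ellipsoid. Its exit time has geometric tails, so (10) extends to it and gives $\rho M-L=F(0)\ge\lambda$. ∎

## VI. Proof of Theorem 2

In the coordinates $y$, the restriction $A|_V$ is a matrix $O$. The identities $A\bar\Sigma A^\top=\bar\Sigma$ and $A^\top\bar QA=\bar Q$ show that $O$ is orthogonal and commutes with $\operatorname{diag}(q_i)$. It therefore commutes with $P=\operatorname{diag}(p_i)$.

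Let $\Sigma_1$ be the covariance of $y(W_0)$. The averages of $O^t\Sigma_1O^{-t}$ converge to $I$, and so do those of $O^{-t}\Sigma_1O^t$. Consequently
$$R(Ax)=R(x),\qquad \mathbb E R(W_0)=\operatorname{tr}(P\Sigma_1)=s .$$

We use the following estimate twice. Suppose $\|\nabla^2v\|\le Kh$ and $\|\nabla^3v\|\le K\sqrt h$ everywhere, and let $\xi$ be centred with finite covariance $\Gamma$. Taylor's theorem gives
$$\big|\mathbb E v(y+\xi)-v(y)-\tfrac12\operatorname{tr}(\Gamma\nabla^2v(y))\big|\le K\,\mathbb E\min\big(h|\xi|^2,\sqrt h\,|\xi|^3\big).\tag{11}$$
For fixed $K$ and a fixed law of $|\xi|$, the right side is $o(h)$ by dominated convergence.

### A. Achievability

Put $h=s/\alpha$ and $e_t=X_t-\hat X_t$. Each step raises the expected value of $R$ by $s$, and each transmission lowers $R$ by at least $h$. Since $R\ge0$ and $e_0=0$,
$$\mathbb E\sum_{t=1}^TU_t\le sT/h=\alpha T .\tag{12}$$

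Fix $\epsilon>0$. Choose a smooth nondecreasing $\psi$ on $[0,\infty)$ that equals $v^2$ for $v\le1$ and equals $1+\epsilon$ for large $v$. Let $\Phi=h^2\psi(R/h)$. By (11), uniformly over $\{R(e)<h\}$,
$$\mathbb E\,\Phi(Ae+W_0)-\Phi(e)=e^\top He+o(h),$$
where, with $y=y(e)$,
$$e^\top He=2s\,y^\top Py+4\,(Oy)^\top P\Sigma_1P(Oy).$$
The function $\Phi$ is bounded, and a transmission lowers it by at most $(1+\epsilon)h^2$. Summing over time and using (12),
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}e_t^\top He_t\le(1+\epsilon)h^2\alpha+o(h)=\big(1+\epsilon+o(1)\big)\frac\kappa\alpha .\tag{13}$$

It remains to replace $H$ by $Q$. The map $Z\mapsto A^\top ZA$ has bounded powers on the symmetric matrices. By (4), the averages of $H$ and of $Q$ under this map both converge to $\bar Q$. The finite-dimensional mean ergodic theorem therefore gives a symmetric $Z$ with $Q-H=Z-A^\top ZA$.

Marginal stability provides $Z_0\succ0$ with $A^\top Z_0A\preceq Z_0$. After adding a large multiple of $Z_0$ to $Z$, we have
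$$Z\succeq0,\qquad Q-H\preceq Z-A^\top ZA .$$
Transmissions do not increase $e^\top Ze$, so
$$\mathbb E\,e_{t+1}^\top Ze_{t+1}\le\mathbb E\,e_t^\top A^\top ZAe_t+\operatorname{tr}(Z\Sigma).$$
Summing gives $\mathbb E\sum_{t<T}e_t^\top(Q-H)e_t\le T\operatorname{tr}(Z\Sigma)$, and $Z$ does not depend on $\alpha$. Together with (13), this proves $\limsup_{\alpha\downarrow0}\alpha D_1\le\kappa$.

### B. The converse for Gaussian random walks

Let $G$ be standard Gaussian in $\mathbb R^\ell$, and put $\bar d(y)=\sum_iq_iy_i^2$. By (4),
$$\mu:=\mathbb E(G^\top PG)^2=s^2+2\sum_ip_i^2=\tfrac12\sum_iq_i .$$
Let $v(y)=(y^\top Py-h)^2$ with $h=(\rho+\mu)/(2s)$. Expanding and using (4),
$$\mathbb E\,v(y+G)-v(y)=\bar d(y)+\mu-2sh=\bar d(y)-\rho .\tag{14}$$
Consider (5) with $a=\beta=1$ and distortion $\bar d$. Since $v\ge0$, induction using (14) gives $u^0_t\le v$. Lemma 2 then yields, for every horizon and all offsets,
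$$0\le u^c_t\le\frac{(\rho+\mu)^2}{4\kappa}.\tag{15}$$

### C. The converse in general

We show that
$$\limsup_{\rho\to\infty}J_1(\rho)/\rho^2\le1/(4\kappa).\tag{16}$$
Fix $\epsilon\in(0,1)$, offsets $c$, and a bounded stopping time $\tau$. We will choose a block length $m$ depending on $\epsilon$, and then take $\rho$ large. No constant below depends on $c$ or $\tau$.

*Step 1: reduction to blocks.* Define
$$Y_j=m^{-1/2}O^{-jm}y(X_{jm}),\qquad \tau'=\lceil\tau/m\rceil .$$
The increments $\xi_j=Y_{j+1}-Y_j$ are centred and independent of the history up to time $jm$. The law of $|\xi_j|$ does not depend on $j$. Their covariances tend to $I$ as $m\to\infty$, uniformly in $j$. The event $\{\tau'>j\}$ is determined by time $jm$.

For $(j-1)m<t\le jm$, let $\tilde X_t\in V$ have coordinates $\sqrt m\,O^tY_j$. The difference $\Delta_t=X_t-\tilde X_t$ consists of the stable component of $X_t$ and fewer than $m$ rotated noise terms. Hence, on every path,
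$$\sum_{t=1}^{m\tau'}d(\Delta_t)\le C_m\sum_{t<m\tau'}|W_t|^2 .$$
By Wald's identity, the right side has mean $C_m\,m\operatorname{tr}(\Sigma)\,\mathbb E\tau'$. Also,
$$d(X_t-c_t)\ge(1-\epsilon)\,d(\tilde X_t-c_t)-d(\Delta_t)/\epsilon .$$

The sum of $d(\tilde X_t-c_t)$ over block $j$ is a nonnegative quadratic polynomial in $Y_j$. For large $m$, its homogeneous quadratic part is at least $(1-\epsilon)m^2\bar d$, uniformly in $j$. The sum is therefore at least $(1-\epsilon)m^2\bar d(Y_j-\bar c_j)$, where $\bar c_j$ is its deterministic minimizer.

Blocks $1,\dots,\tau'-1$ end before $\tau$, and $\tau\le m\tau'$. With $\bar c_0=0$, we obtain
$$\rho M-L\le(1-\epsilon)^2m^2\,\mathbb E\sum_{j<\tau'}\big[h-\bar d(Y_j-\bar c_j)\big],\qquad h=\frac{m\rho+C}{(1-\epsilon)^2m^2},\tag{17}$$
where $C$ does not depend on $\rho$.

*Step 2: comparison with Gaussian increments.* Let $u_j$ be the functions in (15) for level $(1+2\epsilon)h$, offsets $\bar c_j$, and a horizon exceeding the bound on $\tau'$. Smooth them by setting
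$$v_j(y)=\mathbb E\,u_j(y+\eta G),\qquad \eta^2\sum_iq_i=\epsilon h .$$
Then $0\le v_j\le b:=((1+2\epsilon)h+\mu)^2/(4\kappa)$, and (5) gives
$$v_j(y)\ge(1+\epsilon)h-\bar d(y-\bar c_j)+\mathbb E\,v_{j+1}(y+G).$$

Differentiating the Gaussian kernel bounds the second and third derivatives of $v_j$ by constant multiples of $b/\eta^2$ and $b/\eta^3$. So (11) applies for $h\ge1$, with a constant $K$ that depends on $\epsilon$ but not on $m$.

First choose $m$ so that the covariance of $\xi_j$ is sufficiently close to $I$. Then take $\rho$ large. Applying (11) to both $\xi_j$ and $G$ gives
$$\big|\mathbb E\,v_{j+1}(y+\xi_j)-\mathbb E\,v_{j+1}(y+G)\big|\le\epsilon h\quad\text{for all }j,y .$$
Thus
$$v_j(y)\ge h-\bar d(y-\bar c_j)+\mathbb E\,v_{j+1}(y+\xi_j).$$
By optional stopping, the expectation in (17) is at most $v_0(0)\le b$. Therefore
$$\limsup_{\rho\to\infty}\frac{J_1(\rho)}{\rho^2}\le\frac{(1+2\epsilon)^2}{4\kappa(1-\epsilon)^2},$$
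and (16) follows on letting $\epsilon\downarrow0$.

*Step 3: conclusion.* Lemma 1 gives $D^*_1(\alpha)\ge\rho-\alpha J_1(\rho)$. Taking $\rho=2\kappa/\alpha$ yields $\liminf_{\alpha\downarrow0}\alpha D^*_1(\alpha)\ge\kappa$, which matches Section VI-A.

For Problem 1, use $\rho=2(1-\epsilon)\sqrt{\kappa\lambda}$ in Lemma 1 for the lower bound, and $\alpha=\sqrt{\kappa/\lambda}$ in Section VI-A for the upper bound. ∎

## VII. Proofs of results for random walks

### A. Proof of Theorem 3

Let $\omega$ be the law of $B_\tau$. Let $\omega'$ be the law of $B_{\tau'}$, which is the noise law. Define the probability measure
$$\pi'(\cdot)=\mathbb E\int_0^{\tau'}\mathbf 1\{B_t\in\cdot\}\,dt .$$
Write hats for characteristic functions. Dynkin's formula for $x\mapsto e^{i\xi^\top x}$ gives
$$\alpha\big(1-\hat\omega(\xi)\big)=\tfrac12\xi^\top\Sigma\xi\;\hat\pi(\xi),\qquad 1-\hat\omega'(\xi)=\tfrac12\xi^\top\Sigma\xi\;\hat\pi'(\xi).$$
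Multiply the first identity by $\hat\pi'$ and the second by $\hat\pi$. The right sides agree, so
$$\pi*\omega'-\pi=\alpha\,(\pi'*\omega-\pi').\tag{18}$$

Put $\nu=\pi*\omega'$. By (18), the measures $(\nu-\pi)^+$ and $(\pi-\nu)^+$ have a common mass $\gamma\le\alpha$. We have $\gamma>0$, since a nondegenerate random walk has no invariant probability law.

From the seed, draw independent variables $Z_0\sim\pi$ and $Z_t\sim(\pi-\nu)^+/\gamma$ for $t\ge1$. The strategy is as follows.

- At time zero, set $U_0=0$ and $\hat X_0=-Z_0$.
- At time $t\ge1$, transmit with probability $\dfrac{d(\nu-\pi)^+}{d\nu}(X_t-\hat X_{t-1})$.
- After a transmission, set $\hat X_t=X_t-Z_t$. Otherwise set $\hat X_t=\hat X_{t-1}$.

Suppose the error at time $t-1$ has law $\pi$. Then $X_t-\hat X_{t-1}$ has law $\nu$, so a transmission occurs with probability $\gamma$. The new error has law
$$\nu-(\nu-\pi)^++(\pi-\nu)^+=\pi .$$
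Induction proves the first assertion and the bound for general $d$.

For quadratic distortion, let $\tau$ be the exit time of $B$ from $\{R<h\}$, with $h=s/\alpha$. By (4), the generator of $B$ maps $R$ to $s$ and $R^2$ to $d$. Hence $\mathbb E\tau=h/s=1/\alpha$ and $\mathbb E\int_0^\tau d(B_t)\,dt=h^2$. The resulting distortion is $\alpha h^2=\kappa/\alpha$. ∎

### B. Proof of Corollary 1

In one dimension, (3) gives $\kappa=\sigma^2/6$. Part 1 then follows from Theorems 2 and 3.

The upper bound in part 2 is Theorem 3. For the lower bound, (15) and Lemma 1 give
$$D_1^*(\alpha)\ge\rho-\alpha(\rho+\mu)^2/(4\kappa),\qquad \mu=\tfrac12\operatorname{tr}(Q\Sigma).$$
Take $\rho=2\kappa/\alpha-\mu$. If this number is negative, the claimed bound is trivial. ∎

### C. Proof of Proposition 1

Here $R(x)=\sum_iw_ix_i^2$ with $w_i=p_i/\sigma_i^2$. Given $\lambda>0$, put $h=\sqrt\lambda$. Use $c=0$, and remain silent while
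$$h-R(x)>\max_iw_i|x_i| .$$
The silent set contains the origin and finitely many lattice points.

A step from a silent point $x'$ to a point $x$ in direction $i$ raises $R$ by at most $w_i(|x_i|+|x_i'|)$. Therefore $h-R(x)>-w_i|x_i|$. Combining this with the stopping condition gives
$$(R(X_\tau)-h)^2\le\sum_iw_i^2X_{\tau,i}^2 .$$
By Wald's identity, the right side has mean $\mu M$, where now $\mu=\sum_iw_i^2\sigma_i^2=\mathbb E R(W_0)^2$.

The first equality in (14) holds with this $\mu$ for any symmetric bounded noise. Summing it over a cycle gives
$$h^2+L+(\mu-2sh)M=\mathbb E(R(X_\tau)-h)^2\le\mu M .$$
Thus $C^*_1(\lambda)\le(L+\lambda)/M\le2\sqrt{\kappa\lambda}$. At $\lambda=0$ the bound $2\sqrt{\kappa\lambda}$ is met by always transmitting. For the multiplier in (1), we conclude that
$$D^*_1(\alpha)\le2\sqrt{\kappa\lambda}-\lambda\alpha\le\kappa/\alpha .\qquad∎$$

## VIII. Conclusion

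For nondegenerate Gaussian sources with quadratic distortion, the ellipsoid conjecture of [1] holds exactly in the memoryless and isotropic cases. For marginally stable sources it holds asymptotically, for every noise law with finite nonsingular covariance. In that regime, finding the ellipsoid takes only linear algebra and the scalar equation (3), which has a unique solution. For scalar and elliptically symmetric random walks, the limiting Brownian formula is also an upper bound at every rate.

We have not proved the bound $D_1^*(\alpha)\le\kappa/\alpha$ for every vector random walk, although Theorem 2 and Proposition 1 suggest that it holds. Theorem 2 also leaves open the case of Jordan blocks on the unit circle, such as the double integrator.

## Appendix A: Proof of Lemma 2

Fix a coordinate $i$. For a set $E\subset\mathbb R$ of finite measure, let $E^*$ be the centred interval of the same measure. For continuous nonnegative functions on $\mathbb R^n$, write $v\prec w$ if two conditions hold on every line parallel to the $i$th axis:

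- $w$ is even in $x_i$ and nonincreasing in $|x_i|$;
- $\int_Ev\,dx_i\le\int_{E^*}w\,dx_i$ for every such $E$.

The Riesz rearrangement inequality [16, Chapter 3] states that $\int f_1(f_2*f_3)\le\int f_1^*(f_2^**f_3^*)$ for nonnegative integrable functions, where the superscript denotes symmetric decreasing rearrangement. With $\phi_1$ the scalar Gaussian density, it gives on each line
$$\int_Ev*\phi_1\le\int v^*(\mathbf 1_{E^*}*\phi_1)\le\int w\,(\mathbf 1_{E^*}*\phi_1)=\int_{E^*}w*\phi_1 .$$
The middle step holds because $\mathbf 1_{E^*}*\phi_1$ is a positive mixture of indicators of centred intervals. The function $w*\phi_1$ is again symmetric decreasing.

Averaging over shifts in the other coordinates preserves $\prec$, and so does the substitution $x\mapsto ax$. For $a=0$ this uses the pointwise bound obtained by shrinking $E$ to a point. Hence $\prec$ is preserved by $v\mapsto\beta\,\mathbb E\,v(ax+W_0)$.

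Next let $v\prec w$, and let $b$ be constant along the line. Let $E'$ be the subset of $E$ on which $b-Q_{ii}(x_i-c_{t,i})^2+v$ is positive. Then
$$\int_E\big[b-Q_{ii}(x_i-c_{t,i})^2+v\big]^+\le\int_{E'^*}\big[b-Q_{ii}x_i^2+w\big]\le\int_{E^*}\big[b-Q_{ii}x_i^2+w\big]^+ .$$

Let $c'$ be obtained from $c$ by setting every $i$th coordinate to zero. Backward induction in (5) now gives $u^c_t\prec u^{c'}_t$. Shrinking $E$ to a point yields $\sup u_t^c\le\sup u_t^{c'}$. Repeating this for each coordinate proves the lemma. ∎

## Appendix B: Proof of Lemma 4

Define
$$\Lambda(t)=\int_{|\theta|=1}e^{t\theta_1}(\theta_1^2-\theta_2^2)\,d\theta ,$$
with respect to surface measure. By rotational symmetry, $\int e^{te^\top\theta}\theta\theta^\top d\theta$ is a multiple of $I$ plus $\Lambda(t)ee^\top$. So for traceless $H$,
$$\int_{|\theta|=1}e^{te^\top\theta}\,\theta^\top H\theta\,d\theta=\Lambda(t)\,e^\top He .$$
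For $r,r'\in(0,k]$, put
$$K(r,r')=(2\pi)^{-n/2}e^{-(a^2r^2+r'^2)/2}\,r'^{\,n-1}\Lambda(arr').$$
Repeated integration in polar coordinates gives the identity of the lemma, with
$$b_0=k^2,\qquad b_j=\int_0^kr^2\gamma_j(r)\,dr\quad(j\ge1),$$
where
$$\gamma_1=K(k,\cdot),\qquad \gamma_{j+1}(r')=\int_0^k\gamma_j(r)K(r,r')\,dr .$$

The odd Taylor coefficients of $\Lambda$ vanish. The even ones are nonnegative and not all zero, because
$$\int\theta_1^{2m}(\theta_1^2-\theta_2^2)\,d\theta=\tfrac12\int(\theta_1^{2m}-\theta_2^{2m})(\theta_1^2-\theta_2^2)\,d\theta .$$
Hence $K>0$, and $\log\Lambda(e^v)$ is convex in $v$. It follows that $K$ is totally positive of order two [17]: for $r_1<r_2$ and $r_1'<r_2'$,
$$\Delta:=K(r_1,r_1')K(r_2,r_2')-K(r_1,r_2')K(r_2,r_1')\ge0 .$$

We claim that $\gamma_{j+1}/\gamma_j$ is nonincreasing. For $j=1$, this holds because $K(r,\cdot)/K(k,\cdot)$ is nonincreasing whenever $r<k$. The induction step follows from
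$$\begin{aligned}&\gamma_{j+2}(r_1')\gamma_{j+1}(r_2')-\gamma_{j+2}(r_2')\gamma_{j+1}(r_1')\\&\qquad=\iint_{r_1<r_2}\big[\gamma_{j+1}(r_1)\gamma_j(r_2)-\gamma_{j+1}(r_2)\gamma_j(r_1)\big]\,\Delta\,dr_1\,dr_2\ge0 .\end{aligned}$$
Consequently, the mean of $r^2$ under the normalized density $\gamma_j$ is nonincreasing in $j$, and it is at most $k^2$.

Finally, $\theta_1^2-\theta_2^2\le1$ gives
$$\int_0^kK(r,r')\,dr'\le\max_{|x|\le k}\mathbb P(|ax+W_0|<k)=:\vartheta<1 .$$
So $\gamma_1$ has mass at most $\vartheta$, and the mass of $\gamma_{j+1}$ is at most $\vartheta$ times that of $\gamma_j$. Therefore $0<b_{j+1}\le\vartheta b_j$ for all $j\ge0$. ∎
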